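\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Finite-blocklength limits for private communication\\ over untrusted quantum channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding theorems for private communication assume that the channel is known. Quantum key distribution must stay secure whatever the adversary puts in its place. We study what this costs, optimized over all two-way protocols with $n$ channel uses, a fixed abort probability, and security error $\delta=2^{-L}$. For the pure-loss channel without an energy constraint, the cost is $L+O(1)$ key bits. Our main result is that it can be polynomially larger. We exhibit channels, built from private states with a sufficiently scrambling twisting, that attain their capacity with zero error at every blocklength when trusted. When they are not trusted, the optimal key falls short by $\Theta\big((nL^{2}\log(n/L))^{1/3}\big)$ bits, for large $n$ and $2\log n\leq L\leq n/2$. We also prove a general bound on the cost. Suppose that a finite-dimensional channel has positive two-way quantum capacity and is interconvertible with a finite-dimensional state by local operations and classical communication. Then every protocol with error $\delta$ on the trusted channel can be made secure against all attacks with $O(L\sqrt{n}\log n)$ further uses, the error growing by a factor polynomial in $n$.
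\end{abstract}

\section{Introduction}

A basic question in quantum cryptography is how much secret key a given number of channel uses can produce. Wilde, Tomamichel, and Berta \cite{WTB17} approached it through private states \cite{HHHO09}. A good protocol outputs a state that passes a privacy test, and separable states rarely pass. This observation gave them a meta-converse, finite-blocklength versions of the repeaterless bound of \cite{PLOB17}, and expansions to third order for dephasing and erasure channels. Their stated purpose was to benchmark quantum key distribution (QKD).

The theory has since advanced a long way. The unassisted private capacity of finite-dimensional channels has an exponential strong converse \cite{BT26,CHT26}, second-order bounds are available for the unassisted erasure channel \cite{W26}, and the energy-constrained two-way capacity of the pure-loss channel is known \cite{FMLG26,P26}. In all of these works the channel is \emph{trusted}: Eve holds its environment but cannot change it. A QKD protocol has to meet a stronger requirement. It must work on the expected channel, and it must abort or stay secure under every other behavior. Converse bounds for trusted channels apply to it, but the matching protocols do not meet the requirement.

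There is a reason to expect a real difference. In \cite{WTB17} the privacy test is a device of the proof, and nobody performs it. Parties who distrust the channel must somehow convince themselves that they would pass. When the key comes from maximally entangled states, a few random parity checks suffice \cite{LC99,BCGST02}. A general private state, however, hides its phase errors from local observers \cite{CF17}. The protocol of \cite{HHHLO08} estimates these errors by measuring a sample, which shows that private states allow QKD but leaves the optimal overhead open. Finite-key analyses such as \cite{Ren05,TLGR12} bound the overhead of particular protocols. We know of no earlier result showing that an overhead polynomial in the blocklength is unavoidable for all protocols when the trusted channel needs none.

\paragraph{Summary of results.}
Fix an abort probability, and let $\delta=2^{-L}$ be the security error. We allow arbitrary local operations and classical communication (LOCC), including quantum memory.

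We first adapt the meta-converse to untrusted channels (Theorem~\ref{thm:meta}). This short argument shows that distrust costs about $L$ bits when entanglement distillation attains the relative entropy of entanglement. It also determines the optimal QKD key length of the unconstrained pure-loss channel up to an additive constant.

Next we bound the cost without knowing the capacity or the optimal protocol (Theorem~\ref{thm:convert}). Let a finite-dimensional channel have positive two-way quantum capacity, and let $\rho$ be a state obtained from one use of it. Then any protocol that distills key from $\rho^{\otimes n}$ with error $\delta$ becomes a QKD protocol with $O(L\sqrt n\log n)$ more uses and error $n^{c}\delta$. If $\rho$ also simulates the channel, as it does for covariant channels, this covers all adaptive protocols. The postselection technique \cite{CKR09} reduces general attacks to all i.i.d.\ states. Our procedure reduces them to the single expected state.

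Our main result is Theorem~\ref{thm:cube}. It concerns channels built from private states whose twisting is scrambling in the sense of Definition~\ref{def:scr}. A random twisting with enough key values has this property. If the key has $k$ values, the trusted channel yields $n\log k$ bits with zero error. The best QKD protocol yields
\begin{equation}
n\log k-\Theta\Big(\big(nL^{2}\log(n/L)\big)^{1/3}\Big)\qquad\text{for large $n$ and }2\log n\leq L\leq n/2 .
\end{equation}
The meta-converse therefore misses the leading correction for QKD, and this correction does not have the form of a Gaussian approximation. The authors of \cite{WTB17} asked what a second-order analysis might reveal about privacy in excess of the quantum capacity. For these channels, the excess is much more expensive to verify than entanglement.

Several ideas come from quantum algorithms. Our test for defects is a distributed quantum search \cite{BCW98,AA05}, run as a quantum walk \cite{Sze04} by singular value transformation \cite{GSLW19}. Our second test uses an observable close to the Hilbert--Schmidt estimator of \cite{BOW19}. The converse ends with a Chebyshev estimate, as in the polynomial method \cite{BCWZ99,Raz03}. The main new step is Lemma~\ref{lem:flat}, which makes that method applicable even though classical communication is unlimited. It shows that the key lost by a protocol bounds the complexity of its decision to accept.

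Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions. Section~\ref{sec:meta} contains the meta-converse, Section~\ref{sec:convert} the general conversion, and Section~\ref{sec:cube} the cube-root law. Two matrix inequalities are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum information}

Logarithms are base two, $[x]_+=\max\{x,0\}$, and $F(\rho,\sigma)=(\Tr|\sqrt\rho\sqrt\sigma|)^2$. We write $\Phi$ for a maximally entangled state and $\overline\Phi$ for a maximally classically correlated state. Instruments have finitely many outcomes. The symbol $\tr$ denotes the trace or partial trace normalized so that $\tr I=1$. The norms $\|X\|_q=(\tr|X|^q)^{1/q}$ are normalized in the same way. For $\xi\geq0$ and a projector $\Pi$ we often use
\begin{equation}\label{eq:pinch}
\xi\leq2\,\Pi\xi\Pi+2\,(I-\Pi)\xi(I-\Pi).
\end{equation}
Remainder terms called $\Delta$ are positive semidefinite.

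A state $\rho_{AB}$ \emph{simulates} a channel $\N$ if one copy of $\rho$ and LOCC implement $\N$. The two are \emph{equivalent} if, in addition, one use of $\N$ and LOCC prepare $\rho$. Covariant channels are equivalent to their Choi states \cite[Proposition~2]{WTB17}.

Every finite-dimensional state $\rho_{AB}$ is equivalent to the following channel $\N_\rho$. It performs a Bell measurement on its input and on the $A$ system of a fresh copy of $\rho$, and it outputs $B$ together with the outcome. To recover $\rho$, Alice inputs half of $\Phi$, Bob announces the outcome, and Alice applies the teleportation correction.

\subsection{Privacy tests}

Let $K_A,K_B$ be key systems of dimension $K$, and let $S=S_AS_B$ be shield systems, which may be padded with local ancillas. A privacy test \cite{HHHO09,WTB17} is a projector
\[
\Pi=\frac1K\sum_{i,j}|ii\rangle\langle jj|_{K_AK_B}\otimes W_iW_j^\dagger
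\]
with $W_i$ unitary on $S$. If $\xi\geq0$ is separable across $K_AS_A:K_BS_B$, then by \cite[Lemma~10]{WTB17}
\begin{equation}\label{eq:sep}
\Tr\{\Pi\xi\}\leq\Tr\{\xi\}/K .
\end{equation}
For a subnormalized state $\xi$, define
\[
\err(\xi)=\inf_\Pi\Tr\{(I-\Pi)\xi\}.
\]
Discarding part of the shield cannot decrease this quantity. It is also immediate that
\begin{equation}\label{eq:dom}
\xi\leq\lambda\xi'+\Delta\quad\Longrightarrow\quad\err(\xi)\leq\lambda\err(\xi')+\Tr\Delta .
\end{equation}
The next lemma is the standard link with secrecy, stated for subnormalized states.

\begin{lemma}\label{lem:err}
Let $E$ purify $\xi$. Let $\varrho_{K_AK_BE}$ result from measuring the keys and discarding $S$, and put $T=\frac12\Tr|\varrho-\overline\Phi\otimes\varrho_E|$. Then
\[
\err(\xi)=\Tr\xi-\sup_{\omega_E}F(\varrho,\overline\Phi\otimes\omega_E),\qquad \err(\xi)\leq2T,\qquad T\leq2\sqrt{\err(\xi)},
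\]
where the supremum is over states.
\end{lemma}

\begin{proof}
Write the purification as $\sum_{i,j}|ij\rangle|\psi_{ij}\rangle_{SE}$. Then
\[
\sqrt{\Tr\{\Pi\xi\}}=\sup_\theta K^{-1/2}\Big|\sum_i\langle\theta|W_i^\dagger|\psi_{ii}\rangle\Big| ,
\]
with $\theta$ a unit vector. By Uhlmann's theorem, optimizing each $W_i$ gives $\sqrt{F(\varrho,\overline\Phi\otimes\theta_E)}$. This proves the identity. The inequalities follow from the Fuchs--van de Graaf inequalities for $\varrho/\Tr\xi$, since replacing $\omega_E$ by the actual marginal at most doubles the trace distance.
\end{proof}

\section{Secret-key generation over untrusted channels}\label{sec:model}

\subsection{Protocols and attacks}

A protocol consists of $n$ transmissions from Alice to Bob, interleaved with local operations and authenticated public communication. It ends with a public decision to accept or abort, and with two key registers. In an \emph{attack}, Eve receives each transmission and supplies Bob's system by an arbitrary operation with memory. She may use the public transcript so far.

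We always purify the protocol. Alice and Bob keep their local environments and copies of the transcript as shields, and Eve holds everything else. Let $\xi$ be the subnormalized final state of Alice and Bob in the accepting branch.

\begin{definition}
An $(n,K,\eps,\delta)$ QKD protocol for $\N$ has $K$ key values and satisfies two conditions.
\begin{enumerate}
\item If each transmission goes through $\N$, then $\Tr\xi\geq1-\eps$.
\item For every attack, $\err(\xi)\leq\delta$.
\end{enumerate}
The largest possible $\log K$ is denoted by $\ell_\N(n,\eps,\delta)$. We put $L=\log(1/\delta)$.
\end{definition}

By Lemma~\ref{lem:err}, this is the fidelity criterion of \cite{WTB17} with an option to abort. Passing to the usual trace-distance criterion changes $L$ by at most a factor of two and an additive constant.

We write $\ell^{\mathrm{trust}}_\N(n,\delta)$ for the largest $\log K$ of a protocol that never aborts and has $\err(\xi)\leq\delta$ on $\N$ alone. We write $\ell^{\mathrm{ent}}_\N(n,\eps)$ for the largest number of ebits obtainable from $n$ trusted uses with fidelity $1-\eps$. These correspond to $n\hat P^\leftrightarrow_\N$ and $n\hat Q^\leftrightarrow_\N$ in \cite{WTB17}. The two-way quantum capacity is $Q_\leftrightarrow(\N)$.

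\subsection{Reduction to states}

\begin{lemma}\label{lem:reduce}
Suppose that a finite-dimensional state $\rho_{AB}$ simulates $\N$. Every $(n,K,\eps,\delta)$ QKD protocol gives a purified LOCC protocol on $A^nB^n$ whose accepting branch $\Lambda$ satisfies
\[
\Tr\Lambda(\rho^{\otimes n})\geq1-\eps,\qquad \err(\Lambda(\tau))\leq\delta\quad\text{for all states }\tau .
\]
\end{lemma}

\begin{proof}
Replace each transmission by its simulation. Eve can run these simulations herself on any state $\tau$, and this is an attack. The resulting state of Alice and Bob is $\Lambda(\tau)$ with part of the shield discarded.
\end{proof}

\subsection{Relation to entanglement transmission}

We use the following form of purity testing \cite{LC99,BCGST02}.

\begin{lemma}\label{lem:purity}
There is an LOCC test that takes $m+s$ qubit pairs and returns $m$ pairs. For every input, its accepted output $\xi$ satisfies $\Tr\{(I-\Phi)\xi\}\leq2^{-s}$. If the input has fidelity $f$ with a maximally entangled state, then $\xi\geq f\Phi$.
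\end{lemma}

\begin{proof}
Apply $U\otimes\overline U$ for a public random Clifford unitary $U$. Measure $s$ pairs in the standard basis, and accept if the outcomes agree. The twirled state is $f\Phi+(1-f)(I-\Phi)/(4^{m+s}-1)$. Both claims follow, since $2^s(4^m-1)/(4^{m+s}-1)\leq2^{-s}$.
\end{proof}

Suppose that $Q_\leftrightarrow(\N)>0$ and that $\eps$ is fixed. Then $O(m+L+1)$ channel uses provide $m$ \emph{verified ebits}, in the following sense. On the expected channel, the accepted state is at least $(1-\eps/4)\Phi$. Under any attack, \eqref{eq:pinch} shows that the accepted joint state of these pairs and any other systems is at most
\begin{equation}\label{eq:verified}
2\,\Phi\otimes\tau+\Delta,\qquad\text{with }\Tr\tau\leq1\text{ and }\Tr\Delta\leq2\delta .
\end{equation}

\section{General (meta-converse) bounds}\label{sec:meta}

As in \cite{WTB17}, let
\[
E_R^\eps(\rho)=\inf_{\sigma\ \mathrm{separable}}\big[-\log\min\{\Tr\{M\sigma\}:0\leq M\leq I,\ \Tr\{M\rho\}\geq1-\eps\}\big].
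\]
The last part of the next theorem follows the max-relative entropy approach of \cite{CMH17}.

\begin{theorem}\label{thm:meta}
Let $\eps,\delta>0$ with $\eps+\delta<1$.
\begin{enumerate}
\item For every channel, $\ell_\N(n,\eps,\delta)\geq\ell^{\mathrm{ent}}_\N(n,\eps)-L-2$.
\item If a finite-dimensional state $\rho$ simulates $\N$, then $\ell_\N(n,\eps,\delta)\leq[E_R^{\eps+\delta}(\rho^{\otimes n})-L+1]_+$.
\item If $\lambda\mathcal M-\N$ is completely positive for an entanglement-breaking channel $\mathcal M$, then
\[
\ell_\N(n,\eps,\delta)\leq[\,n\log\lambda-L+1-\log(1-\eps-\delta)\,]_+ .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:purity} with $s=\lceil L\rceil$. For the other parts assume $K\geq2$. If an attack produces a separable $\xi$, then \eqref{eq:sep} gives $(1-1/K)\Tr\xi\leq\delta$. Every privacy test therefore has $\Tr\{\Pi\xi\}\leq\delta/(K-1)\leq2\delta/K$. On the expected channel, $\sup_\Pi\Tr\{\Pi\xi\}\geq1-\eps-\delta$.

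For the second part, take $M=\Lambda^\dagger(\Pi)$, with $\Lambda$ from Lemma~\ref{lem:reduce} and $\Pi$ optimal for $\Lambda(\rho^{\otimes n})$. For the third, the attack that applies $\mathcal M$ in each use produces a separable state $\xi_{\mathcal M}$, and $\xi_\N\leq\lambda^n\xi_{\mathcal M}$.
\end{proof}

Suppose that $\rho$ simulates $\N$ and that $Q_\leftrightarrow(\N)$ equals the relative entropy of entanglement of $\rho$. The qubit dephasing and erasure channels are examples. The strong converse in quantum Stein's lemma then gives, for $a>0$,
\begin{equation}\label{eq:linear}
\lim_{n\to\infty}\tfrac1n\,\ell_\N(n,\eps,2^{-na})=[Q_\leftrightarrow(\N)-a]_+ .
\end{equation}

\begin{corollary}
For the pure-loss channel with transmissivity $\eta\in(0,1)$ and no energy constraint,
\[
\ell(n,\eps,\delta)=[-n\log(1-\eta)-L]_++O(1),
\]
uniformly in $n\geq1$ and $\delta\leq(1-\eps)/2$. The constant depends only on $\eta$ and $\eps$.
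\end{corollary}

\begin{proof}
The thermal channel with $\eta/(1-\eta)$ environment photons is entanglement breaking \cite[Section~8]{WTB17}. Its environment state dominates $1-\eta$ times the vacuum. Thus part~3 of Theorem~\ref{thm:meta} applies with $\lambda=1/(1-\eta)$.

The bound $\ell^{\mathrm{ent}}(n,\eps)\geq-n\log(1-\eta)-O(1)$ is known \cite{MBGF25}, and here is a short derivation. Alice sends half of a maximally entangled state on the $r$-photon subspace of $n$ modes, which has dimension $d_r=\binom{r+n-1}{n-1}$. Bob measures his total photon number and finds that $s$ photons were lost. The conditional state has rank at most $d_s$. It is invariant under $\overline U\otimes U$ for passive $U$, and these act irreducibly on Alice's space. By Schur's lemma its support projector $\Pi$ obeys $\Tr_B\Pi\leq(d_s/d_r)I$, so $H_{\max}(B|A)\leq\log(d_s/d_r)$. One-shot hashing distills $-H_{\max}(B|A)-O(1)$ ebits at any fixed error \cite[Section~6.2]{WTB17}. As $r\to\infty$, the ratio $d_r/d_s$ tends to $(1-\eta)^{1-n}$ in probability.
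\end{proof}

\section{From trusted to untrusted channels}\label{sec:convert}

\subsection{Statement of the conversion}

\begin{theorem}\label{thm:convert}
Let $\N$ be a finite-dimensional channel with $Q_\leftrightarrow(\N)>0$. Let $\rho$ be a finite-dimensional state that can be prepared with one use of $\N$ and LOCC, and let $\eps\in(0,1)$. There are constants $c,n_0$ such that the following holds for $n\geq n_0$ and $\delta\in(0,1/2)$. If an LOCC protocol distills $\ell$ key bits from $\rho^{\otimes n}$ with error at most $\delta$, then
\[
\ell_\N(n+m,\eps,n^c\delta)\geq\ell,\qquad m=\lceil cL\sqrt n\log n\rceil .
\]
In particular, if $\N$ is equivalent to $\rho$, then $\ell_\N(n+m,\eps,n^c\delta)\geq\ell^{\mathrm{trust}}_\N(n,\delta)$.
\end{theorem}

The proof uses the extra transmissions to test all $n$ systems at once without consuming them.

\subsection{Filters}

\begin{lemma}\label{lem:filter}
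Let $U$ be a unitary on a register $R$ held by Alice and a system $T$ shared by Alice and Bob. Suppose that $U$ and $U^\dagger$ can each be implemented with LOCC and $m$ ebits. For a projector $\Pi_R$, put
\[
H=\langle0|_RU^\dagger\Pi_RU|0\rangle_R .
\]
Let $\theta\in(0,1/4)$ and $\kappa\in(0,1/2)$. With $O(m\theta^{-1/2}\log(1/\kappa))$ ebits, the parties can implement a test with accepting branch $\tau\mapsto h(H)\tau h(H)$. Here $h$ is real, $|h|\leq1$ on $[0,1]$, $h\geq1-\kappa$ on $[0,\theta]$, and $|h|\leq\kappa$ on $[4\theta,1]$.
\end{lemma}

\begin{proof}
We use two results of \cite{GSLW19}. First, there is such a polynomial $h$ of degree $O(\theta^{-1/2}\log(1/\kappa))$, with $h(x^2)$ approximating a rectangle function. Second, every even real polynomial bounded by one on $[-1,1]$ can be applied to the singular values of $\Pi_RU|0\rangle_R$. The number of calls to $U$ and $U^\dagger$ equals the degree. All other gates, and the final measurement, act on $R$ and further ancillas, so Alice performs them herself.
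\end{proof}

Given a projector $\Pi_0$ on $AB$, call site $i$ of $(AB)^n$ a \emph{defect} if it lies in the range of $I-\Pi_0$.

\begin{lemma}[Test for defects]\label{lem:defect}
Let $1\leq w\leq n$ and $\kappa\in(0,1/2)$. With $O(\sqrt{n/w}\,\log(1/\kappa)+\log n)$ ebits, the parties can implement a test whose accepting branch $\mathcal C$ has two properties.
\begin{enumerate}
\item On states without defects, $\mathcal C$ is multiplication by a constant that is at least $1-2\kappa$.
\item For every state $\tau$ we have $\mathcal C(\tau)\leq2\tau'+\Delta$, where $\Tr\Delta\leq2\kappa^2$ and $\tau'$ is a subnormalized state with fewer than $w$ defects.
\end{enumerate}
\end{lemma}

\begin{proof}
Expander graphs \cite{Fri08} provide constants $v$ and $\beta\in(0,1]$ and, for each $n$, permutation matrices $\pi_1,\dots,\pi_v$ of size $n$ such that
\[
W=\frac1{2v}\sum_g(\pi_g+\pi_g^\dagger)\quad\text{satisfies}\quad I-W\geq\beta(I-|u\rangle\langle u|).
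\]
Here $u$ is the uniform vector. The parties represent an index $i$ by $|i\rangle|i\rangle$, and they prepare $u$ with $\lceil\log n\rceil$ ebits. Let $J=\sum_i|i\rangle\langle i|\otimes(I-\Pi_0)_i$.

The register $R$ consists of a label and a qubit. The unitary $U$ prepares the label in the state $2^{-1/2}|0\rangle+(2v)^{-1/2}\sum_{g=1}^v|g\rangle$. On label $0$, it flips the qubit if site $i$ is a defect. On label $g\geq1$, it performs the Hadamard test of $\pi_g$. This costs $O(1)$ ebits. Indeed, $R$ has constant size and each party permutes its own index. Bob can swap $B_i$ into a work register, which is teleported to Alice and back.

Let $\Pi_R$ project the qubit onto $|1\rangle$. Then $H=\frac12J+\frac14(I-W)$, which preserves each pattern of defects. On a pattern with $N$ defects,
\[
H\geq\frac\beta4\big(J+I-|u\rangle\langle u|\big)\geq\frac\beta4\Big(1-\sqrt{1-N/n}\Big)\geq\frac{\beta N}{8n}.
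\]
The middle step uses $\|P+P'\|_\infty\leq1+\|PP'\|_\infty$ for the projectors $I-J$ and $|u\rangle\langle u|$. If there are no defects, then $Hu=0$. Apply Lemma~\ref{lem:filter} with $\theta=\beta w/(32n)$ and discard the index. The accepted weight on $w$ or more defects is at most $\kappa^2$, and \eqref{eq:pinch} completes the proof.
\end{proof}

\subsection{Proof of the conversion}

Write $\rho=\sum_{a=1}^rp_a|a\rangle\langle a|$ with $p_1\geq\dots\geq p_r>0$. Define
\[
\hat E_{ab}=\sum_{i=1}^n|a\rangle\langle b|_i,\qquad G=\sum_{a,b=1}^r\Big(\frac{\hat E_{ab}}n-\delta_{ab}p_a\Big)^\dagger\Big(\frac{\hat E_{ab}}n-\delta_{ab}p_a\Big).
\]
The operator $G$ commutes with permutations and preserves the support of $\rho^{\otimes n}$. Each factor in parentheses is an average of independent centered terms, so $\Tr\{G\rho^{\otimes n}\}\leq r/n$. Appendix~\ref{app:dom} proves the following lemma.

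\begin{lemma}\label{lem:dom}
Let $\tau$ be a permutation-invariant subnormalized state supported on the support of $\rho^{\otimes n}$ and on the spectral subspace $G\leq g$. Then $\tau\leq(n+r)^{r^2}e^{ng/p_r}\rho^{\otimes n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
We first put $G$ into the form required by Lemma~\ref{lem:filter}. The map
\[
Z=\frac1r\sum_{a,b}\big(|a\rangle\langle b|-\delta_{ab}p_aI\big)\otimes|ab\rangle
\]
is a contraction. Let $R$ contain an index $i$ in uniform superposition, and let $U$ apply a unitary dilation of $Z$ to site $i$. Teleporting the index and one copy of $B$ back and forth implements $U$ with $O(\log n)$ ebits. Let $\Pi_R$ select the block $Z$ of the dilation and the uniform index state. Then $H=G/r^2$.

Put $\kappa=\min\{\delta,\eps/16\}$. The protocol has five steps, and it aborts if any test fails.
\begin{enumerate}
\item Use $n$ transmissions to prepare what should be $\rho^{\otimes n}$.
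\item Use $O(L\sqrt n\log n)$ transmissions to obtain the verified ebits for steps 3 and 4.
\item Apply Lemma~\ref{lem:defect} with $w=1$ and $\Pi_0$ the support projector of $\rho$.
\item Apply a public random permutation. Then apply Lemma~\ref{lem:filter} to $G/r^2$ with $\theta=2/(\eps rn)$.
\item Run the given distillation protocol, ignoring all earlier records.
\end{enumerate}

On the expected channel, Markov's inequality bounds the weight of $G/r^2>\theta$ by $\eps/2$. The abort probability is therefore at most $\eps/4+2\kappa+2\kappa+\eps/2\leq\eps$.

Now consider any attack. Combine \eqref{eq:verified}, Lemma~\ref{lem:defect}, and \eqref{eq:pinch} for the projector onto $G\leq8r/(\eps n)$. The accepted state that enters step~5 is then at most $8\tau+\Delta$, where $\Tr\Delta\leq2\delta+12\kappa^2\leq14\delta$. Here $\tau$ satisfies the hypotheses of Lemma~\ref{lem:dom} with $g=8r/(\eps n)$. By \eqref{eq:dom}, the final error is at most
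\[
8(n+r)^{r^2}e^{8r/(\eps p_r)}\delta+14\delta\leq n^c\delta
\]
for a suitable $c$. Restoring the earlier records to the shields does not increase it.

If $\rho$ simulates $\N$, then every trusted protocol can be run on $\rho^{\otimes n}$ with no larger error. This gives the last claim.
\end{proof}

\section{Channels with a cube-root law}\label{sec:cube}

\subsection{The channels and the main theorem}

Let $U_1,\dots,U_k$ be unitaries on $A'B'=\mathbb C^d\otimes\mathbb C^d$, with $d\geq2$. Put
\[
V=\frac1{\sqrt k}\sum_x|x\rangle_X|x\rangle_Y\otimes U_x,\qquad\gamma=\frac{VV^\dagger}{d^2},\qquad\sigma=\overline\Phi_{XY}\otimes\frac{I_{A'B'}}{d^2}.
\]
Alice holds $A=XA'$ and Bob holds $B=YB'$. The state $\gamma$ is a private state with $\log k$ key bits and maximally mixed shields. Averaging it over the $k$ phase shifts of $X$ gives the separable state $\sigma$, so $\gamma\leq k\sigma$. With \eqref{eq:sep}, this shows that for all $n$ and all $\delta\in[0,1)$,
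\[
n\log k\leq\ell^{\mathrm{trust}}_{\N_\gamma}(n,\delta)\leq n\log k-\log(1-\delta).
\]

\begin{definition}\label{def:scr}
The twisting $U_1,\dots,U_k$ is \emph{scrambling} if the following conditions hold.
\begin{enumerate}
\item[(a)] For $x\neq y$, the unitary $U_xU_y^\dagger$ is not a tensor product across $A':B'$.
\item[(b)] There is $\chi<1/(3d)$ such that every traceless operator $R$ on $A'B'$ satisfies
\[
\frac1k\sum_x\big\|\tr_{B'}\{U_xRU_x^\dagger\}\big\|_2^2\leq\chi\|R\|_2^2 ,
\]
and the same holds with $\tr_{A'}$ in place of $\tr_{B'}$.
\end{enumerate}
\end{definition}

\begin{proposition}
For $d\geq3$, a family of $k$ independent Haar-random unitaries is scrambling with probability tending to one as $k\to\infty$.
\end{proposition}

\begin{proof}
Condition (a) holds almost surely. Each summand in (b) is the quadratic form of a projection of rank $d^2-1$ on the space of traceless operators. That space has dimension $d^4-1$, and the unitary group acts irreducibly on it. The Haar average of the projection is therefore $1/(d^2+1)$ times the identity. This number is less than $1/(3d)$, and the law of large numbers applies.
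\end{proof}

Taking $R=U_1^\dagger(O\otimes I)U_1$ with $O$ traceless in (b) gives $k\geq1/\chi>3d$. Hence $Q_\leftrightarrow(\N_\gamma)\geq\log(k/d)>0$ by the hashing inequality \cite{DW05}.

\begin{theorem}\label{thm:cube}
Fix a scrambling twisting and $\eps\in(0,1)$. There are positive constants $c,C,n_0$ such that, for $n\geq n_0$ and $2\log n\leq L\leq n/2$,
\[
c\Big(nL^2\log\frac nL\Big)^{1/3}\leq n\log k-\ell_{\N_\gamma}(n,\eps,2^{-L})\leq C\Big(nL^2\log\frac nL\Big)^{1/3}.
\]
\end{theorem}

With $L=na$ and $a$ small, the rate lost is of order $a^{2/3}\log^{1/3}(1/a)$. In \eqref{eq:linear} it is only $a$.

For the rest of this section, constants may depend on the twisting and on $\eps$. We use the abbreviations
\begin{equation}\label{eq:param}
u=n/L,\qquad\nu_0=(u\log u)^{-2/3},\qquad t_*=L/\sqrt{\nu_0}=\big(nL^2\log(n/L)\big)^{1/3}.
\end{equation}

\subsection{Converse (upper) bound on the key length}

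Take an $(n,K,\eps,\delta)$ QKD protocol, and let $t=[n\log k-\log K]_+$ be its loss. Let $\Lambda$ be the map from Lemma~\ref{lem:reduce}. Since the protocol is purified, each transcript $f$ corresponds to a single product Kraus operator. The acceptance operator therefore has the form
\[
M=\Lambda^\dagger(I)=\sum_{f\ \mathrm{accepting}}P_f\otimes Q_f,\qquad P_f,Q_f\geq0 .
\]
We compare its behavior on the states $\gamma_\zeta=\zeta\gamma+(1-\zeta)\sigma$. The first lemma says that the protocol must reject a weak dephasing attack.

\begin{lemma}\label{lem:reject}
For $0\leq\zeta\leq1-\nu_0$,
\[
\Tr\{M\gamma_\zeta^{\otimes n}\}\leq\delta+e^{-n\nu_0/16}+2^t\nu_0^{\,n\nu_0/4}.
\]
\end{lemma}

\begin{proof}
Put $\nu=1-\zeta$. The state $\gamma_\zeta^{\otimes n}$ arises from $\gamma^{\otimes n}$ by independent phase shifts, with each nontrivial shift having probability $\nu/k$. By the Chernoff bound, the probability of at most $n\nu/4$ nontrivial shifts is at most $e^{-n\nu/16}$. Every other pattern has probability at most $(\nu/k)^{n\nu/4}\leq\nu_0^{\,n\nu_0/4}$, because $\nu\log(k/\nu)$ increases on $(0,1]$.

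The sum of the shifted states over all patterns is $k^n\sigma^{\otimes n}$. Thus $\gamma_\zeta^{\otimes n}\leq\nu_0^{\,n\nu_0/4}k^n\sigma^{\otimes n}+\Delta$ with $\Tr\Delta\leq e^{-n\nu_0/16}$. By \eqref{eq:sep}, the last two terms in the claim bound $\Tr\{\Pi\Lambda(\gamma_\zeta^{\otimes n})\}$ for every privacy test. Now use $\err(\Lambda(\gamma_\zeta^{\otimes n}))\leq\delta$.
\end{proof}

Next we show that a protocol with a small loss has nearly flat measurement operators. Define
\[
\T_A(P)=V^\dagger(P\otimes I_B)V,\qquad\T_B(Q)=V^\dagger(I_A\otimes Q)V .
\]
These maps describe what an outcome of one party says about Eve's system. Appendix~\ref{app:hyper} derives the following hypercontractive inequality from condition (b).

\begin{lemma}\label{lem:hyper}
There is $q>4$ such that $\|\T_A^{\otimes n}(P)\|_q\leq\|P\|_2$ and $\|\T_B^{\otimes n}(Q)\|_q\leq\|Q\|_2$ for all $n$ and all operators $P,Q$.
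\end{lemma}

\begin{lemma}[Flatness]\label{lem:flat}
Let $\delta\leq n^{-2}$ and let $n$ be large. There are operators $P_i,Q_i\geq0$ with $\sum_iP_i\otimes Q_i\leq M$ such that
\[
\sum_i\Tr\{(P_i\otimes Q_i)\gamma^{\otimes n}\}\geq\frac{1-\eps}2,\qquad\sum_i\|P_i\|_2\|Q_i\|_2\leq2^{O(t+\log n)} .
\]
\end{lemma}

\begin{proof}
Run $\Lambda$ on a purification $\psi$ of $\gamma^{\otimes n}$, whose purifying system $E$ has dimension $d^{2n}$. All expectations and entropies in this proof are conditioned on acceptance. Given the transcript $f$, the state is proportional to $(\sqrt{P_f}\otimes\sqrt{Q_f})|\psi\rangle$ up to local isometries. We write $\mathsf A$ and $\mathsf B$ for all of Alice's and Bob's systems.

\emph{Step 1: mutual information.} We use the mutual information bound on key \cite{CEHHOR07} in the following form. Dilate Alice's key measurement to an isometry $\mathsf A\to K_A\mathsf A'$, where $\mathsf A'$ contains a copy of the outcome. For a pure state of $\mathsf{AB}E$, the chain rule, duality, and data processing give
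\begin{align*}
I(\mathsf A;\mathsf B)&=I(K_A;\mathsf B)+I(\mathsf A';\mathsf B|K_A)=I(K_A;\mathsf B)+I(\mathsf A';\mathsf B|E)\\
&\geq I(K_A;K_B)+I(K_A;K_B|E).
\end{align*}
Averaging over $f$ yields $\EE\,I(\mathsf A;\mathsf B)\geq2H(K_A|Ef)-2H(K_A|K_B)$.

By Lemma~\ref{lem:err}, the normalized state of $K_AK_BEf$ is within trace distance $T=\sqrt{\delta/(1-\eps)}=O(1/n)$ of an ideal key. Continuity of conditional entropy \cite{Win16} gives $H(K_A|Ef)\geq(1-2T)\log K-2$. Fano's inequality gives $H(K_A|K_B)\leq T\log K+1$. Theorem~\ref{thm:meta} gives $\log K=O(n)$, and so
\begin{equation}\label{eq:MI}
\EE\,I(\mathsf A;\mathsf B)\geq2n\log k-2t-O(1).
\end{equation}

\emph{Step 2: splitting the spectra.} Write $P_f=\sum_{j\geq0}P_{f,j}$, where $P_{f,j}$ is the spectral part with eigenvalues in $(2^{-j-1}\|P_f\|_\infty,\,2^{-j}\|P_f\|_\infty]$. Write $Q_f=\sum_{l\geq0}Q_{f,l}$ in the same way. Regard $j$ and $l$ as outcomes of further local projective measurements. The probability of accepting with $j\geq J$ is at most
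\[
2^{-J}\sum_f\Tr P_f\Tr Q_f\leq2^{-J}(kd)^{2n}.
\]
Thus $\EE j=O(n)$, and likewise $\EE l=O(n)$. It follows that $H(j,l)=O(\log n)$.

Pinching does not decrease entropy. Conditioning on $(j,l)$ therefore lowers each of $H(\mathsf A)$ and $H(\mathsf B)$ by at most $H(j,l)$ on average. It does not raise the average of $H(E)$. Since $I(\mathsf A;\mathsf B)=H(\mathsf A)+H(\mathsf B)-H(E)$, inequality \eqref{eq:MI} also holds for the refined outcomes $i=(f,j,l)$, with remainder $O(\log n)$.

Fix a refined outcome of positive probability, and call its operators $P$ and $Q$. There are projectors $\Pi_A,\Pi_B$ and numbers $a,b>0$ with
\[
\tfrac a2\Pi_A\leq P\leq a\Pi_A,\qquad\tfrac b2\Pi_B\leq Q\leq b\Pi_B .
\]
Put $\tr\Pi_A=2^{-D_A}$, $\tr\Pi_B=2^{-D_B}$, $D=D_A+D_B$, and $D_E=2n\log d-H(E)$. Entropy is bounded by the logarithm of the rank, so $H(\mathsf A)+H(\mathsf B)\leq2n\log(kd)-D$. We obtain
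\begin{equation}\label{eq:DDE}
\EE[D-D_E]\leq2t+O(\log n).
\end{equation}

\emph{Step 3: bounding $D_E$.} Let $R=(V^\dagger)^{\otimes n}(P\otimes Q)V^{\otimes n}$. The unconditional probability of the outcome is $p=\tr R$, and Eve's state has the same spectrum as $R/(pd^{2n})$. Monotonicity of R\'enyi entropies in their order gives
\[
D_E\leq\frac q{q-1}\log\frac{\|R\|_q}p .
\]
Because $P\otimes Q$ is a product, we have both $R\leq ab\,\T_A^{\otimes n}(\Pi_A)$ and $R\leq ab\,\T_B^{\otimes n}(\Pi_B)$. Lemma~\ref{lem:hyper} then gives
\[
\|R\|_q\leq ab\,2^{-\max\{D_A,D_B\}/2}\leq ab\,2^{-D/4}.
\]
Let $p^0=\tr P\,\tr Q$, so that $ab\leq4p^02^D$. Then
\[
D_E\leq\frac q{q-1}\Big(\frac34D+2+\log\frac{p^0}p\Big).
\]
The numbers $p^0$ sum to at most $\tr M\leq1$. Jensen's inequality therefore gives $\EE\log(p^0/p)\leq-\log(1-\eps)$. The coefficient $3q/(4q-4)$ is less than one because $q>4$. With \eqref{eq:DDE}, this shows that $\EE D=O(t+\log n)$.

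\emph{Step 4: truncation.} Keep the outcomes with $D\leq2\,\EE D$. By Markov's inequality they carry at least half of the acceptance probability. Each of them satisfies $\|P\|_2\|Q\|_2\leq ab\,2^{-D/2}\leq4p^02^{D/2}$. Summing over them completes the proof.
\end{proof}

Flat operators can see the coherence of $\gamma$ on only a few sites at a time. The next lemma makes this precise.

\begin{lemma}\label{lem:hide}
There is $\mu\in(0,1)$ such that
\[
|\Tr\{(P\otimes Q)\gamma_\zeta^{\otimes n}\}|\leq\|P\|_2\|Q\|_2
\]
for all $n$, all operators $P,Q$, and all complex $\zeta$ with $|\zeta|\leq1/\mu$.
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum of $|\tr\{(P'\otimes Q')U_xU_y^\dagger\}|$ over $x\neq y$ and $\|P'\|_2=\|Q'\|_2=1$. Equality in the Cauchy--Schwarz inequality would make $U_xU_y^\dagger$ a product, so $\mu<1$ by condition (a). For $n=1$, write $P$ and $Q$ in blocks with respect to $X$ and $Y$. Then
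\begin{align*}
|\Tr\{(P\otimes Q)\gamma_\zeta\}|&=\frac1k\Big|\sum_x\tr P_{xx}\tr Q_{xx}+\zeta\sum_{x\neq y}\tr\{(P_{yx}\otimes Q_{yx})U_xU_y^\dagger\}\Big|\\
&\leq\frac1k\sum_{x,y}\|P_{yx}\|_2\|Q_{yx}\|_2\leq\|P\|_2\|Q\|_2 .
\end{align*}
This is a bilinear form of norm at most one on a pair of Hilbert spaces. Its tensor powers also have norm at most one.
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:cube}]
Suppose first that $u\geq u_0$ for a large constant $u_0$. Then $\nu_0\leq1/4$ and $n\nu_0/16\geq L$. By \eqref{eq:param}, we also have $\frac14n\nu_0\log(1/\nu_0)\geq t_*/6$. We claim that
\begin{equation}\label{eq:claim}
t+L\geq c_1t_*
\end{equation}
for a constant $c_1>0$ that does not depend on $u_0$.

We may assume that $t+L\leq t_*/6$. With the operators of Lemma~\ref{lem:flat}, define the polynomial
\[
g(\zeta)=\sum_i\Tr\{(P_i\otimes Q_i)\gamma_\zeta^{\otimes n}\}.
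\]
It satisfies $g(1)\geq(1-\eps)/2$. By Lemma~\ref{lem:reject}, $0\leq g\leq3\delta$ on $[0,1-\nu_0]$. By Lemma~\ref{lem:hide} and Cauchy's estimate, its coefficient of degree $j$ is at most $2^{O(t+L)}\mu^j$ in absolute value. Hence its truncation $g_s$ at some degree $s=O(t+L)$ is within $\delta$ of $g$ on $[0,1]$.

Chebyshev's extremal inequality says that a real polynomial of degree $s$ bounded by one on $[-1,1]$ is at most $(x+\sqrt{x^2-1})^s$ at $x\geq1$. Rescaling $[0,1-\nu_0]$ to $[-1,1]$ gives
\[
\frac{1-\eps}2\leq\delta+4\delta\Big(\frac{1+\sqrt{\nu_0}}{1-\sqrt{\nu_0}}\Big)^s\leq5\delta\,e^{3s\sqrt{\nu_0}} .
\]
Since $L\geq2\log n$ is large, $s\geq L/(6\sqrt{\nu_0})=t_*/6$. This proves \eqref{eq:claim}.

Now choose $u_0$ so large that $L=\sqrt{\nu_0}\,t_*\leq c_1t_*/2$ whenever $u\geq u_0$. Then $t\geq c_1t_*/2$ in this range. For $2\leq u<u_0$ we have $t_*=O(L)$. Part~3 of Theorem~\ref{thm:meta}, with $\mathcal M=\N_\sigma$ and $\lambda=k$, then gives $t\geq L-O(1)\geq L/2$.
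\end{proof}

\subsection{Achievable key length}

The protocol tolerates $w$ defects and tests that there are no more. Tolerating them costs about $w\log(n/w)$ bits, and the test costs about $L\sqrt{n/w}$ bits.

\medskip
\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:cube}]
Let $w=\lceil n\nu_0\rceil$ and $\kappa=\min\{\delta,\eps/16\}$. Use $m=O(L\sqrt{n/w}+L)=O(t_*)$ transmissions to obtain verified ebits. Use the remaining $n'=n-m$ transmissions to prepare copies of $\gamma$. We may assume that $n'\geq w$, since otherwise $t_*=\Omega(n)$ and the claim is trivial.

Apply Lemma~\ref{lem:defect} with $\Pi_0=VV^\dagger$. On the expected channel, the abort probability is at most $\eps/4+2\kappa\leq\eps$. Under any attack, the accepted state is at most $4\tau+\Delta$, where $\Tr\Delta\leq6\delta$ and $\tau$ is a subnormalized state with fewer than $w$ defects.

Let $U=\sum_x|x\rangle\langle x|_X\otimes U_x$. A purification of $\tau$ has the form
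\[
U^{\otimes n'}\sum_z|\Phi_z\rangle_{X^{n'}Y^{n'}}|\phi_z\rangle ,\qquad\sum_z\langle\phi_z|\phi_z\rangle\leq1 .
\]
The $\Phi_z$ are products of generalized Bell states that differ from $\Phi$ on fewer than $w$ sites, and the $\phi_z$ are vectors on the shields and $E$. There are at most $N=(enk^2/w)^w$ terms.

Alice and Bob measure $X^{n'}$ and $Y^{n'}$. Their strings differ in fewer than $w$ places. A Hamming ball of radius $2w$ has at most $N^2$ points. A greedy coloring with at most $N^2$ colors therefore gives distinct colors to any two strings within distance $2w$. Alice announces her color, and Bob recovers her string without error.

Given Alice's outcome, $U^{\otimes n'}$ acts only on the shields. By the Cauchy--Schwarz inequality, Eve's unnormalized state for each outcome is at most $Nk^{-n'}\omega_E$. Here $\omega_E$ is the sum of the marginals of the $\phi_z$. With the color included, the conditional min-entropy of Alice's string is at least $n'\log k-3\log N$.

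The parties apply a public two-universal hash with $K$ values. The leftover hash lemma \cite{Ren05} bounds the quantity $2T$ in Lemma~\ref{lem:err} by $\sqrt{KN^3k^{-n'}}$. Choose
\[
\log K=\lfloor n'\log k-3\log N-2L\rfloor ,
\]
or $K=1$ if this number is negative. By \eqref{eq:dom}, the error under any attack is at most $10\delta$. Running the construction with $\delta/10$ in place of $\delta$ changes only the constants. Finally, $\log N=O((n\nu_0+1)\log u)=O(t_*)$, so the total loss is $O(t_*)$.
\end{proof}

\section{Conclusion}

The finite-blocklength limits of QKD can differ from those of private communication over a known channel. For the unconstrained pure-loss channel the difference is $\log(1/\delta)+O(1)$ bits, so the benchmark of \cite{WTB17} is essentially the right one. For scrambling private states the difference follows a cube-root law, and a distributed quantum search attains it. For finite-dimensional channels that are equivalent to a state and have positive two-way quantum capacity, roughly $\sqrt n$ further uses always suffice, at the price of a polynomial factor in the error.

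Three questions remain. We have not determined whether the worst case grows like $n^{1/3}$ or like $n^{1/2}$. Noisy private states are natural candidates for the larger exponent. We do not know whether the factor $n^c$ in Theorem~\ref{thm:convert}, or the condition $\delta\leq n^{-2}$ in Theorem~\ref{thm:cube}, can be removed. Finally, our protocols consume ebits, so they do not apply to channels with positive private capacity and zero two-way quantum capacity. The cost of distrust may be larger for those channels.

\appendix

\section{Domination by the expected state}\label{app:dom}

We prove Lemma~\ref{lem:dom}, working on the support $(\mathbb C^r)^{\otimes n}$ of $\rho^{\otimes n}$. By Schur--Weyl duality, this space is a direct sum of blocks indexed by partitions $\lambda$ of $n$ with at most $r$ parts. Let $\Pi_\lambda$ project onto a block, and let $f_\lambda$ be the dimension of the corresponding representation of the symmetric group. Permutation invariance and $\Tr\tau\leq1$ give $\tau\leq\sum_\lambda\Pi_\lambda/f_\lambda$.

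Entropies in this appendix are in nats. Frobenius' formula reads $f_\lambda=n!\prod_{a<b}(l_a-l_b)/\prod_al_a!$ with $l_a=\lambda_a+r-a$. Together with the usual bound on multinomial coefficients, it gives
\[
f_\lambda\geq(n+r)^{-r^2}e^{nH(\lambda/n)} .
\]

Split each block into weight spaces, on which $\hat E_{aa}=m_a$. On such a space, $\rho^{\otimes n}$ is the scalar $\prod_ap_a^{m_a}$. The Casimir operator $\sum_{a,b}\hat E_{ba}\hat E_{ab}$ is the scalar $\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b)$. Thus $G$ is a scalar as well, and
\begin{equation}\label{eq:casimir}
n^2G\geq\sum_a(\lambda_a-np_a)^2+2n\sum_ap_a(\lambda_a-m_a).
\end{equation}
The highest weight majorizes every weight, so $s_j=\sum_{a\leq j}(\lambda_a-m_a)\geq0$. Summation by parts yields
\[
0\leq\sum_a(\lambda_a-m_a)\ln p_a=\sum_{j<r}s_j\ln\frac{p_j}{p_{j+1}}\leq\frac1{p_r}\sum_{j<r}s_j(p_j-p_{j+1})=\frac1{p_r}\sum_ap_a(\lambda_a-m_a).
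\]
Relative entropy is at most the $\chi^2$ divergence. With \eqref{eq:casimir}, this gives
\[
-nH(\lambda/n)-\sum_am_a\ln p_a=nD(\lambda/n\,\|\,p)+\sum_a(\lambda_a-m_a)\ln p_a\leq\frac{nG}{p_r}.
\]
On every weight space with $G\leq g$, we therefore have $1/f_\lambda\leq(n+r)^{r^2}e^{ng/p_r}\prod_ap_a^{m_a}$. Compressing the inequality $\tau\leq\sum_\lambda\Pi_\lambda/f_\lambda$ to the sum of these spaces proves the lemma.

\section{The hypercontractive inequality}\label{app:hyper}

We prove Lemma~\ref{lem:hyper} for $\T=\T_A$. The proof for $\T_B$ is the same. The map $\T$ is unital and preserves the normalized trace. Its adjoint for the normalized inner products is
\[
R\mapsto\sum_x|x\rangle\langle x|\otimes\tr_{B'}\{U_xRU_x^\dagger\}.
\]
Condition (b) thus says that $\|\T(P)\|_2^2\leq\chi\|P\|_2^2$ for traceless $P$. Since $3d\chi<1$, we can choose $q>4$ with
\begin{equation}\label{eq:qchoice}
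(q-1)\,d^{2-4/q}\chi\leq1 .
\end{equation}

We use two inequalities, both valid for $q\geq2$. The inequality of Ricard and Xu \cite{RX16} states that a trace-preserving conditional expectation $\mathcal E$ satisfies
\[
\|y\|_q^2\leq\|\mathcal Ey\|_q^2+(q-1)\|y-\mathcal Ey\|_q^2 .
\]
The inequality of Bhatia and Kittaneh \cite{BK90}, written for normalized norms, states that a matrix with $N\times N$ square blocks $y_{ab}$ of equal size satisfies
\[
\|y\|_q^2\leq N^{-2/q}\sum_{a,b}\|y_{ab}\|_q^2 .
\]

We argue by induction on $n$, the case $n=0$ being trivial. Write $P=I\otimes P_0+P_1$, where the partial trace of $P_1$ over the first site vanishes. Let $z=(\T\otimes\mathrm{id})(P_1)$, and let $z_{ab}$ be its $d^2\times d^2$ blocks with respect to the first site. The second inequality and the induction hypothesis give
\[
\|\T^{\otimes n}(P_1)\|_q^2\leq d^{-4/q}\sum_{a,b}\|\T^{\otimes(n-1)}(z_{ab})\|_q^2\leq d^{-4/q}\sum_{a,b}\|z_{ab}\|_2^2=d^{2-4/q}\|z\|_2^2\leq d^{2-4/q}\chi\|P_1\|_2^2 .
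\]
Now apply the first inequality, with $\mathcal E$ the normalized partial trace over the first site. By the induction hypothesis and \eqref{eq:qchoice},
\[
\|\T^{\otimes n}(P)\|_q^2\leq\|P_0\|_2^2+\|P_1\|_2^2=\|P\|_2^2 .
\]

\begin{thebibliography}{CEH$^+$07}

\bibitem[AA05]{AA05} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory of Computing} 1, 47, 2005.

\bibitem[BCG$^+$02]{BCGST02} H.~Barnum, C.~Cr\'epeau, D.~Gottesman, A.~Smith, and A.~Tapp. Authentication of quantum messages. \emph{Proc.\ FOCS}, 2002.

\bibitem[BCW98]{BCW98} H.~Buhrman, R.~Cleve, and A.~Wigderson. Quantum vs.\ classical communication and computation. \emph{Proc.\ STOC}, 1998.

\bibitem[BCWZ99]{BCWZ99} H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{Proc.\ FOCS}, 1999.

\bibitem[BK90]{BK90} R.~Bhatia and F.~Kittaneh. Norm inequalities for partitioned operators and an application. \emph{Math.\ Ann.} 287, 719, 1990.

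\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. \emph{Proc.\ STOC}, 2019.

\bibitem[BT26]{BT26} S.~Beigi and M.~Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.

\bibitem[CEH$^+$07]{CEHHOR07} M.~Christandl, A.~Ekert, M.~Horodecki, P.~Horodecki, J.~Oppenheim, and R.~Renner. Unifying classical and quantum key distillation. \emph{Proc.\ TCC}, 2007.

\bibitem[CF17]{CF17} M.~Christandl and R.~Ferrara. Private states, quantum data hiding, and the swapping of perfect secrecy. \emph{Phys.\ Rev.\ Lett.} 119, 220506, 2017.

\bibitem[CHT26]{CHT26} H.-C.~Cheng, C.~Hirche, and M.~Tomamichel. The exact strong converse exponent for private communication over quantum channels. arXiv:2609.38144.

\bibitem[CKR09]{CKR09} M.~Christandl, R.~K\"onig, and R.~Renner. Postselection technique for quantum channels with applications to quantum cryptography. \emph{Phys.\ Rev.\ Lett.} 102, 020504, 2009.

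\bibitem[CMH17]{CMH17} M.~Christandl and A.~M\"uller-Hermes. Relative entropy bounds on quantum, private and repeater capacities. \emph{Commun.\ Math.\ Phys.} 353, 821, 2017.

\bibitem[DW05]{DW05} I.~Devetak and A.~Winter. Distillation of secret key and entanglement from quantum states. \emph{Proc.\ R.\ Soc.\ A} 461, 207, 2005.

\bibitem[FMLG26]{FMLG26} A.~Falco, F.~A.~Mele, L.~Lami, and V.~Giovannetti. Energy-constrained two-way capacities of the pure-loss channel. arXiv:2610.12365.

\bibitem[Fri08]{Fri08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem.\ Amer.\ Math.\ Soc.} 195, 2008.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. \emph{Proc.\ STOC}, 2019. Full version: arXiv:1806.01838.

\bibitem[HHH$^+$08]{HHHLO08} K.~Horodecki, M.~Horodecki, P.~Horodecki, D.~Leung, and J.~Oppenheim. Quantum key distribution based on private states: unconditional security over untrusted channels with zero quantum capacity. \emph{IEEE Trans.\ Inf.\ Theory} 54, 2604, 2008.

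\bibitem[HHHO09]{HHHO09} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim. General paradigm for distilling classical key from quantum states. \emph{IEEE Trans.\ Inf.\ Theory} 55, 1898, 2009.

\bibitem[LC99]{LC99} H.-K.~Lo and H.~F.~Chau. Unconditional security of quantum key distribution over arbitrarily long distances. \emph{Science} 283, 2050, 1999.

\bibitem[MBGF25]{MBGF25} F.~A.~Mele, G.~Barbarino, V.~Giovannetti, and M.~Fanizza. Achievable rates in non-asymptotic bosonic quantum communication. Preprint, 2025.

\bibitem[Pir26]{P26} S.~Pirandola. Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels. arXiv:2610.06832.

\bibitem[PLOB17]{PLOB17} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi. Fundamental limits of repeaterless quantum communications. \emph{Nat.\ Commun.} 8, 15043, 2017.

\bibitem[Raz03]{Raz03} A.~A.~Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv.\ Math.} 67, 145, 2003.

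\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.

\bibitem[RX16]{RX16} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann.\ Probab.} 44, 867, 2016.

\bibitem[Sze04]{Sze04} M.~Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{Proc.\ FOCS}, 2004.

\bibitem[TLGR12]{TLGR12} M.~Tomamichel, C.~C.~W.~Lim, N.~Gisin, and R.~Renner. Tight finite-key analysis for quantum cryptography. \emph{Nat.\ Commun.} 3, 634, 2012.

\bibitem[Wil26]{W26} M.~M.~Wilde. Second-order asymptotics for the quantum and private capacities of the erasure channel. arXiv:2611.32395.

\bibitem[Win16]{Win16} A.~Winter. Tight uniform continuity bounds for quantum entropies. \emph{Commun.\ Math.\ Phys.} 347, 291, 2016.

\bibitem[WTB17]{WTB17} M.~M.~Wilde, M.~Tomamichel, and M.~Berta. Converse bounds for private communication over quantum channels. \emph{IEEE Trans.\ Inf.\ Theory} 63, 1792, 2017. arXiv:1602.08898.

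\end{thebibliography}

\end{document}
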